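# Comparison-Based Testing with Ordinal Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Search through comparisons assumes that a user's judgments of proximity come from a metric. We ask how large a user trial must be to check this assumption, and show that its size need not depend on the size of the database. For any oracle, noisy or not, the error of the best $d$-dimensional Euclidean embedding of the whole database is determined to within $\epsilon$ by a random sample of $\tilde O(d^3/\epsilon^5)$ objects. The same holds for every geometry defined by strict polynomial inequalities of moderate number and degree, and in this generality the exponent of $d$ is optimal. No margin or bound on numerical precision is required. For arbitrary metrics, $\mathrm{poly}(1/\epsilon)$ objects suffice. The proof also gives a linear-time approximation scheme for ordinal embedding in every fixed dimension.

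## 1. Introduction

A comparison oracle is shown a reference object $z$ and two candidates $x,y$, and reports which candidate is closer to $z$. It models a person who can judge similarity but cannot quantify it. Karbasi, Ioannidis and Massoulié (2012) showed that, for a prior $\mu$ with bounded doubling constant, such an oracle locates a target in a number of queries proportional to the entropy of $\mu$. Their analysis assumes that the answers come from a metric, and they close by asking for this assumption to be assessed through user trials. Ordinal embedding rests on the stronger assumption that the metric is Euclidean and has low dimension.

The obvious trial fits a model to all $n$ objects and measures its error. Learning a $d$-dimensional embedding takes about $nd$ comparisons (Jain et al., 2016; Alon et al., 2024), and reading all rankings takes $\Theta(n^2\log n)$. For a large database, neither is affordable.

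A practical trial would instead fit the model to a few randomly chosen objects. It is not clear that this is valid. Each sampled object brings $d$ new free parameters, so the model always has more parameters than the trial has independent samples. A good fit on the sample could therefore be an artifact, however large the sample is.

We prove that the small trial is valid. First, for Euclidean, spherical, hyperbolic and many other geometries of dimension $d$, the best error on $\tilde O(d^3/\epsilon^5)$ random objects is within $\epsilon$ of the best error on the whole database (Theorem 1). In particular, if a typical sample of this size embeds, then the database embeds with all but an $\epsilon$ fraction of its comparisons preserved. A near-optimal embedding can also be built in linear time, from $\tilde O(d/\epsilon^2)$ comparisons per object (Corollary 1).

Second, we treat arbitrary metrics, which have a free parameter for every *pair* of objects. Their best error is determined by $\mathrm{poly}(1/\epsilon)$ objects (Theorem 2). If a noiseless oracle is $\epsilon$-far from every metric, then $O(\epsilon^{-1}\log\epsilon^{-1})$ objects contain a proof that it is not metric (Theorem 3). This is optimal up to the logarithm.

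Third, we construct a geometry in which samples of $o(d^3)$ objects embed almost perfectly although the database does not (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat geometries and arbitrary metrics, and Section 6 gives lower bounds. The proofs are in the appendices.

## 2. Related Work

A system of rankings comes from a metric exactly when the order it imposes on pairs has no cycle (Baron & Darling, 2019). Victor et al. (2023) propose statistics, based on small configurations, for the compatibility of human judgments with symmetric distances. The general theorem of Austin and Tao (2010) on hereditary properties implies that exact representability is testable from a sample whose size is independent of $n$. It gives no explicit bound.

Gishboliner and Shapira (2017) proved that semialgebraic *graph* properties are testable with $\mathrm{poly}(1/\epsilon)$ vertices. The degree of their polynomial depends on the property, because the argument groups vertices into a number of classes that is exponential in the dimension. Fox et al. (2016) treat hypergraphs, but assume that the input itself is semialgebraic. Our bound is polynomial in $d$ and $1/\epsilon$ jointly, allows any input, and estimates the error as well as testing whether it is zero. Testers that read numerical distances (Parnas & Ron, 2003; Bao et al., 2024) do not apply to comparisons.

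Sampling theorems for dense constraint problems over a *finite* alphabet are due to Goldreich et al. (1998) and Alon et al. (2003). We use the round-by-round replacement of the former. The obstacle here is that positions are real and may need arbitrarily fine precision. We overcome it with the critical point method of real algebraic geometry (see Basu et al., 2006). Theorem 3 adapts the peeling argument that Bender and Ron (2002) used for directed graphs.

On the algorithmic side, Fan et al. (2020) approximate dense ordinal embedding on the line. Ghosh et al. (2019) embed objects through landmarks, assuming that the answers are generated by a true embedding. Corollary 1 covers every dimension and makes no such assumption.

## 3. Definitions and Preliminaries

### 3.1. Oracles and Misfit

Let $\mathcal N$ be a set of $n$ objects and $\mu$ an arbitrary distribution on $\mathcal N$, from which we can draw samples. For a list $S$ of $k$ independent draws, $\mu_S$ denotes the empirical distribution.

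**Comparison Oracle.** Given distinct $z,x,y$, the oracle declares $x$ closer to $z$ with probability $\pi(z;x,y)$, and $y$ with probability $\pi(z;y,x)=1-\pi(z;x,y)$. Answers to different calls are independent. We assume nothing else about $\pi$, not even transitivity. The oracle is *noiseless* if $\pi$ takes values in $\{0,1\}$.

**Geometries.** A *geometry* with parameters $(d,s,\Delta)$ is an open set $\mathcal G\subseteq(\mathbb R^d)^3$, membership in which is determined by the signs of $s$ polynomials of degree at most $\Delta$. We read $(p,p',p'')\in\mathcal G$ as "$p$ is closer to $p'$ than to $p''$".

Euclidean distance and inner-product similarity have $s=1$ and $\Delta=2$. The sphere in stereographic coordinates and the Poincaré ball have $s\le4$ and $\Delta=4$. The norms $\ell_\infty$ and $\ell_1$ have $\Delta=1$, with $s=O(d^2)$ and $s=2^{O(d)}$ respectively.

**Misfit.** If distinct objects $z,x,y$ are placed at $p,p',p''$, the probability that the oracle's answer is left unexplained is

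$$\ell_{zxy}(p,p',p'')=\pi(z;x,y)\,\mathbf 1[(p,p',p'')\notin\mathcal G]+\pi(z;y,x)\,\mathbf 1[(p,p'',p')\notin\mathcal G].$$

Set $\ell_{zxy}=0$ if the objects are not distinct. Note that $\ell_{zxy}(p,p',p'')=\ell_{zyx}(p,p'',p')$. For an embedding $f:\mathcal N\to\mathbb R^d$ and a distribution $\nu$, define

$$\mathrm{err}_\nu(f)=\mathbb E_{z,x,y\sim\nu}\,\ell_{zxy}(f(z),f(x),f(y)),\qquad \mathrm{mis}_{\mathcal G}(\nu)=\min_f\mathrm{err}_\nu(f).$$

We call $\mathrm{mis}_{\mathcal G}$ the *misfit* of the geometry. Likewise, $\mathrm{mis}_{\rm met}(\nu)$ is the minimum error over all metrics on $\mathcal N$, where a metric explains an answer if the chosen candidate is strictly closer. Every linear order on pairs is realized by a metric, since all distances can be taken in $[1,2]$.

### 3.3. Tools

The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(d/\epsilon)$. We use McDiarmid's inequality and three other standard facts.

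**Fact 1** (Pollack & Roy, 1993). *For $\sigma$ real polynomials of degree at most $\Delta$ in $q$ variables, the sets on which the sign vector is constant have at most $(C\sigma\Delta)^q$ connected components in total.*

**Fact 2** (Stickelberger's theorem; see Cox et al., 2005). *Consider equations $p_j^{K-1}=h_j(p)$, for $j=1,\dots,d$, with $\deg h_j<K-1$. The monomials with all exponents below $K-1$ form a basis of the quotient algebra. The matrices $M_1,\dots,M_d$ of multiplication by $p_1,\dots,p_d$ commute. When they are triangularized simultaneously, their diagonals list the complex solutions with multiplicity.*

**Fact 3** (symmetrization and Massart's lemma). *Suppose a class of functions with values in $[0,3]$ has at most $\Pi\ge2$ distinct restrictions to any $m$ points. Then, on $m$ independent samples, the expected supremum of the gap between empirical and true means is $O(\sqrt{\log\Pi/m})$.*

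## 4. Measuring the Misfit of a Geometry

An embedding that is good for $\mu$ is good for $\mu_S$ with high probability. The difficulty is the converse. We show that every embedding of the sample can be replaced, at little cost, by a rule that places *all* objects, and that there are few essentially different rules.

Throughout this section,

$$L=\log(4ds\Delta/\epsilon),\qquad R=\lceil1/\epsilon\rceil,\qquad m=\lceil dL/\epsilon^2\rceil .$$

### 4.1. Ordinal Nets

A *frame* is a list $F=(u_1,v_1,\dots,u_m,v_m)$ of points of $\mathbb R^d$.

**Definition 1.** *An ordinal net for $F$ is a finite list $\mathcal C$ of points with the following property. For every $p\in\mathbb R^d$ there is $c\in\mathcal C$ such that each of the triples*

$$(p,u_j,v_j),\quad(p,v_j,u_j),\quad(u_j,p,v_j),\quad(u_j,v_j,p),\qquad j\le m,\tag{1}$$

*that lies in $\mathcal G$ remains in $\mathcal G$ when $p$ is replaced by $c$.*

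Like a rank net, an ordinal net is defined by order relations alone. It covers the ambient space, however, and its points need not be objects.

A *chart* consists of $R$ frames $F_1,\dots,F_R$ and their nets $\mathcal C_1,\dots,\mathcal C_R$. Two charts have the same *type* if their lists have the same lengths and corresponding triples of points, with repetition allowed, agree on membership in $\mathcal G$.

A net may need exponentially many points in $d$. Applying Fact 1 to their coordinates would give a doubly exponential bound on the number of types. The key lemma says that the nets can be chosen to make this number singly exponential.

**Lemma 1.** *One can assign an ordinal net to every frame so that the resulting charts have at most $\exp\big(O(d^2mR\log(2s\Delta mR))\big)$ types.*

The proof is in Appendix A. From now on, charts use these nets.

### 4.2. Rules and the Sampling Theorem

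A *rule* consists of a chart and, for each *round* $r\le R$, a list of $2m$ objects called *landmarks*. Let round $r$ have landmarks $(a_j,b_j)_{j\le m}$ and frame $(u_j,v_j)_{j\le m}$. In this round, the rule places an object $w$ at the first point $g(w,r)$ of $\mathcal C_r$ that minimizes

$$\widehat\Phi_w(p)=\frac1m\sum_{j=1}^m\Big[\ell_{wa_jb_j}(p,u_j,v_j)+2\,\ell_{a_jwb_j}(u_j,p,v_j)\Big].\tag{2}$$

By Definition 1, this point minimizes (2) over all of $\mathbb R^d$.

Let $\mathrm{err}_\mu(g)$ be the expected loss of three independent draws from $\mu$, each placed in an independent uniform round. Only distinct objects incur loss. Hence this is also the expected error of the embedding that gives each object one random round, and

$$\mathrm{mis}_{\mathcal G}(\mu)\le\mathrm{err}_\mu(g).\tag{3}$$

Now give each entry $w_i$ of $S$ a round $r_i$. Let $\mathrm{err}_S(g)$ be the average loss over all $k^3$ index triples when entry $i$ is placed at $g(w_i,r_i)$.

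**Lemma 2.** *Suppose each round contains at most $2k/R$ entries of $S$. For every embedding $f$ there is a rule $g$, with landmarks in $S$, such that $\mathrm{err}_S(g)\le\mathrm{err}_{\mu_S}(f)+O(\epsilon)$.*

The proof is in Appendix B. The losses of a rule depend only on its landmarks and the type of its chart, so Lemma 1 permits a union bound. This gives our main result.

**Theorem 1.** *For every geometry, oracle and distribution $\mu$, if*

$$k\ge C\big(d^3L^2/\epsilon^5+\log(1/\delta)/\epsilon^2\big),$$

*then $|\mathrm{mis}_{\mathcal G}(\mu_S)-\mathrm{mis}_{\mathcal G}(\mu)|\le\epsilon$ with probability at least $1-\delta$. In particular, for $s,\Delta\le\mathrm{poly}(d)$ and constant $\delta$, the misfit can be estimated to within $\epsilon$ from $\tilde O(d^4/\epsilon^7)$ nonadaptive comparisons.*

The best rule on the sample also yields an embedding of the whole database.

**Algorithm 1** NetEmbed

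1. Draw $S$, assign independent uniform rounds, and ask all comparisons within $S$.
2. Over one chart of each type and all choices of landmarks in $S$, find the rule $g$ that minimizes $\mathrm{err}_S(g)$.
3. For each $w\in\mathcal N$, draw a round $r$, ask the $2m$ comparisons in (2), and set $f(w)\leftarrow g(w,r)$.

**Corollary 1.** *For any noiseless oracle, NetEmbed returns an embedding with $\mathbb E\,\mathrm{err}_\mu(f)\le\mathrm{mis}_{\mathcal G}(\mu)+O(\epsilon)$. It uses $O(dL/\epsilon^2)$ comparisons per object, plus $\mathrm{poly}(dL/\epsilon)$ in total. For fixed $\mathcal G$ and $\epsilon$, it runs in time $O(n)$.*

Both statements are proved in Appendix C. For a noisy oracle, replace each value of $\pi$ by its frequency over $\lceil\epsilon^{-2}\rceil$ calls. This changes the error of every embedding by at most the mean absolute change in $\pi$, whose expectation is at most $\epsilon$.

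## 5. Arbitrary Metrics

Theorem 1 does not cover the metric assumption itself, since the distance order of a metric may require dimension $\Omega(n)$ (Bilu & Linial, 2005). We show that the pairwise distances can nevertheless be encoded, up to error $\epsilon$, by $\mathrm{poly}(1/\epsilon)$ bits per object, provided the decoder may consult the oracle. The argument of Section 4 then applies.

**Theorem 2.** *For every oracle and distribution $\mu$, a sample of $k=\tilde O(\epsilon^{-11})+O(\epsilon^{-2}\log(1/\delta))$ objects satisfies $|\mathrm{mis}_{\rm met}(\mu_S)-\mathrm{mis}_{\rm met}(\mu)|\le\epsilon$ with probability at least $1-\delta$. Hence $\mathrm{poly}(1/\epsilon)$ comparisons estimate the misfit of the best metric.*

The proof is in Appendix D. Much less is needed to refute the assumption for a noiseless oracle. A *cycle* is a cyclic sequence of pairs in which consecutive pairs share an object, and the oracle, with that object as reference, declares each pair shorter than the previous one. No metric explains a cycle.

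**Theorem 3.** *If a noiseless oracle has $\mathrm{mis}_{\rm met}(\mu)>\epsilon$, then a sample of $C\epsilon^{-1}\log(2/(\epsilon\delta))$ objects contains a cycle with probability at least $1-\delta$.*

The proof is in Appendix E. When each reference induces a ranking, sorting finds the cycle with $\tilde O(\epsilon^{-2})$ comparisons for constant $\delta$.

## 6. Lower Bounds

Since each object has $d$ coordinates, one might expect a sample size linear in $d$. This is false in general.

**Theorem 4.** *For all large $d$ there are a geometry with $\Delta=1$ and $s=O(d^4)$, arising from a symmetric dissimilarity, and a noiseless oracle such that, for uniform $\mu$ and every $k$,*

$$\mathrm{mis}_{\mathcal G}(\mu)\ge10^{-6}\qquad\text{and}\qquad\mathbb E\,\mathrm{mis}_{\mathcal G}(\mu_S)=O(k/d^3).$$

The proof is in Appendix F. For small constant $\epsilon$, the sample size in Theorem 1 is therefore optimal up to a factor $O(\log^2d)$.

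Theorem 3 is also nearly optimal. Take $n$ large, $\mu$ uniform and a metric oracle. Choose $4\epsilon n$ references at random and replace their answers by fixed fair coin flips. There are $\Theta(\epsilon n^3)$ flips and only $2^{O(n^2\log n)}$ orders on pairs, so the misfit exceeds $\epsilon$ with high probability. Yet a trial involving $o(1/\epsilon)$ objects meets no altered reference with probability $1-o(1)$.

## 7. Conclusion

The metric assumption, and its low-dimensional versions, can be assessed by a user trial of polynomial size that does not grow with the database. Three limitations remain. For Euclidean space specifically, we do not know whether fewer than $d^3$ objects suffice. The powers of $\epsilon$ in Theorems 1 and 2 are probably not optimal, and our procedure for fitting the sample takes exponential time. Finally, misfit concerns independent draws from $\mu$. To assess the comparisons made late in a search, the theorems must be applied to $\mu$ restricted to the relevant ball.

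## References

- Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., and Yaroslavtsev, G. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
- Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- Austin, T. and Tao, T. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.
- Bao, Y., Kannan, S., and Waingarten, E. Nearly tight bounds on testing of metric properties. arXiv:2411.08989, 2024.
- Baron, J. and Darling, R. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv, 2019.
- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- Bender, M. and Ron, D. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 2002.
- Bilu, Y. and Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *JCTB*, 2005.
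- Blom, R. An optimal class of symmetric key generation systems. *EUROCRYPT*, 1984.
- Cox, D., Little, J., and O'Shea, D. *Using Algebraic Geometry*. Springer, 2005.
- Fan, B., Ihara, D., Mohammadi, N., Sgherzi, F., Sidiropoulos, A., and Valizadeh, M. Learning lines with ordinal constraints. *APPROX*, 2020.
- Fox, J., Pach, J., and Suk, A. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Computing*, 2016.
- Ghosh, N., Chen, Y., and Yue, Y. Landmark ordinal embedding. *NeurIPS*, 2019.
- Gishboliner, L. and Shapira, A. Removal lemmas with polynomial bounds. *STOC*, 2017.
- Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *JACM*, 1998.
- Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NIPS*, 2016.
- Karbasi, A., Ioannidis, S., and Massoulié, L. Comparison-based learning with rank nets. *ICML*, 2012.
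- Parnas, M. and Ron, D. Testing metric properties. *Information and Computation*, 2003.
- Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- Victor, J., Aguilar, G., and Waraich, S. Ordinal characterization of similarity judgments. arXiv:2310.07543, 2023.

## A. Proof of Lemma 1

Substitute the triples (1) into the polynomials defining $\mathcal G$. This gives polynomials $P_1,\dots,P_{4sm}$ in $p$ and $F$. Let $K=8sm\Delta+2$. For $\theta=(F,\lambda,\gamma)\in\mathbb R^{2md+2}$, put

$$Q_\theta(p)=\lambda\prod_{i}\big(P_i(p,F)^2+\gamma\big)-\sum_{j=1}^dp_j^K.$$

Let $\mathcal C(\theta)$ list the distinct real critical points of $Q_\theta$ in lexicographic order. The product has degree at most $K-2$ in $p$. The critical equations therefore have the form required by Fact 2, and the list is finite.

**Every frame has a net of this form.** Fix $F$. Suppose $e$ of the $P_i$ vanish identically in $p$, and let $W$ be the product of the squares of the others. The nonzero sign vectors of these other polynomials define finitely many nonempty open sets $U$.

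Choose $\lambda_0$ so large that $Q_0=\lambda_0W-\sum_jp_j^K$ is positive somewhere in each $U$. Choose an open ball $\mathcal B$ outside which $Q_0<0$. Then $Q_0$ is positive somewhere in $U\cap\mathcal B$ and nonpositive on its boundary.

With $\lambda=\lambda_0\gamma^{-e}$ and $\gamma\downarrow0$, the polynomial $Q_\theta$ tends to $Q_0$ uniformly on $\mathcal B$. For small $\gamma$, its maximum over the closure of each $U\cap\mathcal B$ is attained in $U\cap\mathcal B$. Thus $\mathcal C(\theta)$ meets every $U$.

Since $\mathcal G$ is open, any point $p$ can be perturbed into some $U$ without losing any membership in (1). These memberships are constant on $U$. Hence $\mathcal C(\theta)$ is an ordinal net for $F$.

**Polynomials that control the type.** We bound the number of types over all $\Theta=(\theta_1,\dots,\theta_R)$.

By Fact 2, each $Q_\theta$ has $B=(K-1)^d$ complex critical points with multiplicity, which we call *roots*. The entries of the matrices $M_j$ are real polynomials in $\theta$ of degree at most $dK^2$. Indeed, we reduce monomials of degree at most $dK$, and each substitution lowers the degree in $p$ while raising the degree in $\theta$ by at most $K$.

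The multiset of roots is closed under conjugation. It also depends continuously on $\theta$: it is locally bounded, and it is determined by the identity

$$\prod_\xi\big(Y-\langle a,\xi\rangle\big)=\det\Big(Y I-\sum_ja_jM_j\Big)$$

in the variables $Y$ and $a$.

The roots for each $\theta_r$ form a *group*. Regard each frame point as a further group, with one root and $1\times1$ matrices. Let $G(p,p',p'')$ be either a defining polynomial of $\mathcal G$ or a coordinate difference $p_j-p'_j$. For any three groups, not necessarily distinct, form

$$\chi(Y)=\prod_{\xi,\xi',\xi''}\big(Y-G(\xi,\xi',\xi'')\big),$$

where $\xi,\xi',\xi''$ range over the three groups. This is the characteristic polynomial of $G(M\otimes I\otimes I,\ I\otimes M'\otimes I,\ I\otimes I\otimes M'')$. Its coefficients are therefore real polynomials in $\Theta$ of degree at most $B^3\Delta dK^2$. Over all choices, there are at most $(3mR)^3(s+d)B^3$ non-leading coefficients.

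**The type is locally constant where these coefficients have fixed signs.** Let $\Theta^{(\nu)}\to\Theta$ within such a set, and number the roots so that each one converges. Take $\nu$ large.

Every value $G(\xi,\xi',\xi'')$ that is nonzero at $\Theta$ is nonzero at $\Theta^{(\nu)}$. The number of zero values is the order of vanishing of $\chi$ at $0$, which is fixed. So exactly the same values vanish at $\Theta$ and $\Theta^{(\nu)}$. In particular, the same roots coincide.

A root that is nonreal at $\Theta$ remains nonreal. Suppose $\xi_i$ is real at $\Theta$. The conjugate of $\xi_i^{(\nu)}$ is a root $\xi_{i'}^{(\nu)}$ close to $\xi_i$, so $\xi_{i'}=\xi_i$ at $\Theta$. These two roots then coincide at $\Theta^{(\nu)}$ as well, which means that $\xi_i^{(\nu)}$ is real.

Thus the real roots correspond, and every $G$ has the same signs on them. The lexicographic orders and all memberships in $\mathcal G$ agree, as claimed.

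The type is therefore constant on each connected component of each sign set. Fact 1, with $q=R(2md+2)$, bounds the number of components by $\exp(O(qd\log(KR)))$. □

## B. Proof of Lemma 2

Start with positions $x_i=f(w_i)$. For $r=1,\dots,R$, we choose the frame and landmarks of round $r$, and then move the entries in $I_r=\{i:r_i=r\}$ to $g(w_i,r)$. Write $\rho_r=|I_r|/k$.

Using the positions at the start of the round, define

$$\Phi_i(p)=\frac1{k^2}\sum_{j,l}\Big[\ell_{w_iw_jw_l}(p,x_j,x_l)+2\,\ell_{w_jw_iw_l}(x_j,p,x_l)\Big].$$

Draw $m$ independent uniform index pairs $(j,l)$. Use their objects as landmarks and their current positions as the frame. Then $\widehat\Phi_{w_i}$ is an empirical version of $\Phi_i$.

As $p$ varies, the vector of its $m$ summands takes at most $(Csm\Delta)^d$ values, by Fact 1. Fact 3 gives $\mathbb E\sup_p|\widehat\Phi_{w_i}(p)-\Phi_i(p)|=O(\epsilon)$. Fix a draw for which these suprema sum over $I_r$ to $O(\epsilon|I_r|)$. The new position $x_i'$ minimizes $\widehat\Phi_{w_i}$ over all points, so

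$$\frac1k\sum_{i\in I_r}\big(\Phi_i(x_i')-\Phi_i(x_i)\big)\le O(\epsilon\rho_r).\tag{4}$$

The left side of (4) averages, over index triples, the sum of the changes in loss caused by moving each slot separately. This sum equals the actual change if at most one slot lies in $I_r$. The remaining triples form a fraction at most $3\rho_r^2$, and on each the two quantities differ by at most $4$.

The total increase in error is thus at most $O(\epsilon)+12\sum_r\rho_r^2\le O(\epsilon)+24/R$. □

## C. Proofs of Theorem 1 and Corollary 1

It suffices to obtain accuracy $O(\epsilon)$ and failure probability $O(\delta)$. Let $\tau$ be the number of types, and suppose that

$$k\ge C\epsilon^{-2}\big(\log\tau+mR\log k+\log(1/\delta)\big).\tag{5}$$

Lemma 1 gives $\log\tau=O(d^3L^2/\epsilon^3)$, so the hypothesis of the theorem implies (5). Assign independent uniform rounds to the entries of $S$. By Chernoff's bound, the condition of Lemma 2 holds with probability at least $1-\delta$.

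Fix a type and a list of $2mR$ indices, and let $g$ be a rule of that type whose landmarks are the objects at those indices. Redraw those entries to obtain a sample $S'$ independent of $g$. Then $|\mathrm{err}_S(g)-\mathrm{err}_{S'}(g)|\le6mR/k$.

Given $g$, the mean of $\mathrm{err}_{S'}(g)$ is within $3/k$ of $\mathrm{err}_\mu(g)$. Changing one entry changes it by at most $3/k$. By McDiarmid's inequality, it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2k/9}$.

Take a union bound over the $\tau k^{2mR}$ choices. With probability at least $1-\delta$, every rule with landmarks in $S$ has $|\mathrm{err}_S(g)-\mathrm{err}_\mu(g)|=O(\epsilon)$. For the rule minimizing $\mathrm{err}_S$, inequality (3) and Lemma 2 now give

$$\mathrm{mis}_{\mathcal G}(\mu)\le\mathrm{err}_\mu(g)\le\mathrm{mis}_{\mathcal G}(\mu_S)+O(\epsilon).\tag{6}$$

Conversely, McDiarmid's inequality applied to a fixed optimal embedding gives, with probability at least $1-\delta$,

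$$\mathrm{mis}_{\mathcal G}(\mu_S)\le\mathrm{mis}_{\mathcal G}(\mu)+\epsilon.\tag{7}$$

To estimate $\mathrm{mis}_{\mathcal G}(\mu_S)$, draw independent triples from $\mu_S$ and query each nondegenerate one once. Report the least empirical loss over all embeddings of $S$. By Fact 1, these embeddings have at most $(Csk^3\Delta)^{dk}$ patterns of predictions. By Hoeffding's inequality, $O(\epsilon^{-2}(dk\log(s\Delta k)+\log(1/\delta)))$ triples suffice. This proves the theorem.

The corollary follows from (6) and (7) with $\delta=\epsilon$. The list of representative charts depends only on $\mathcal G$ and $\epsilon$, so each object is placed in time independent of $n$. □

**Finite position sets.** Suppose positions lie in a finite set $X$ with $|X|\ge2$. Let the losses $\ell_{zxy}:X^3\to[0,1]$ be arbitrary, subject to the symmetry in Section 3.1 and to vanishing on degenerate triples. Take every net to be $X$, take the type to be the list of frames, and set $m=\lceil\epsilon^{-2}\log|X|\rceil$. Appendices B and C then apply with $\Pi=|X|$ and $\tau=|X|^{2mR}$. Thus (5) again ensures that the two misfits differ by $O(\epsilon)$ with probability $1-O(\delta)$.

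## D. Proof of Theorem 2

**From distances to labels.** Give each pair of objects a label consisting of:

- a *level*, one of $O(\epsilon^{-3})$ integers;
- a bit designating one endpoint as its *owner*;
- a *sublevel*, one of $O(\epsilon^{-1})$ integers.

Let $\Lambda$ be the set of labels. A labelling predicts that $z$ is closer to $x$ than to $y$ in two cases: $\{z,x\}$ has a lower level than $\{z,y\}$; or their levels agree, $z$ owns both, and $\{z,x\}$ has the lower sublevel.

Write $c_{zxy}(\alpha,\beta)$ for the probability that the oracle's answer is not predicted when the two pairs have labels $\alpha,\beta$. Set it to zero on degenerate triples. Ordering pairs by level, then by the identity of the owner, then by sublevel gives a metric that makes all the predictions of the labelling. Hence every labelling has error at least $\mathrm{mis}_{\rm met}(\nu)$.

Conversely, for every $\nu$ some labelling has error at most $\mathrm{mis}_{\rm met}(\nu)+4\epsilon$. To see this, sort the pairs by an optimal metric, breaking ties arbitrarily, and give $\{z,x\}$ mass $2\nu(z)\nu(x)$. Cut the list greedily into $O(\epsilon^{-3})$ consecutive levels, each a single pair or of mass at most $\epsilon^3$.

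Call $z$ *heavy* in a level if its partners in that level have $\nu$-mass at least $\epsilon$. In a level of mass $a\le\epsilon^3$, the heavy objects have mass at most $a/\epsilon$. Its pairs with two heavy endpoints therefore have mass at most $a^2/\epsilon^2\le\epsilon a$.

Let a heavy endpoint own a pair whenever there is one. For each level and owner, cut the owned pairs into $O(1/\epsilon)$ consecutive sublevels, each a single pair or with partners of mass at most $\epsilon$.

All predictions agree with the sorted order. A triple of distinct objects receives no prediction only if its two pairs share a level and one of the following occurs:

- $z$ is not heavy there, which has probability at most $\epsilon$;
- one of the pairs has two heavy endpoints, which has probability at most $2\epsilon$;
- $z$ owns both pairs and their sublevels agree, which has probability at most $\epsilon$.

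**From labels to positions.** Let $R=\lceil1/\epsilon\rceil$ and $t=\lceil\epsilon^{-2}\log|\Lambda|\rceil$. Fix objects $A=(a_{rj})_{r\le R,\,j\le t}$. A *position* of $z$ consists of a colour $\kappa_z\in\mathbb Z_R$ and a table of labels $(\beta_{zrj})_{r,j}$. The set $X$ of positions has $\log|X|=\tilde O(\epsilon^{-3})$.

Positions determine a labelling. The pair $\{z,x\}$, with $r\equiv\kappa_z+\kappa_x$, receives the first label $\alpha$ minimizing

$$\frac1t\sum_{j}\Big[c_{zxa_{rj}}(\alpha,\beta_{zrj})+c_{xza_{rj}}(\alpha,\beta_{xrj})\Big].\tag{8}$$

The loss of a given triple is now a function of its three positions. Let $\mathrm{mis}_A$ be the corresponding misfit. We have $\mathrm{mis}_A(\nu)\ge\mathrm{mis}_{\rm met}(\nu)$ for all $A$ and $\nu$. We claim that, if $A$ is drawn independently from $\nu$,

$$\mathbb E_A\,\mathrm{mis}_A(\nu)\le\mathrm{mis}_{\rm met}(\nu)+O(\epsilon).\tag{9}$$

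Start from the labelling constructed above and choose independent uniform colours. For $r=1,\dots,R$, set $\beta_{zrj}$ to the current label of $\{z,a_{rj}\}$, or arbitrarily if $z=a_{rj}$. Then relabel the pairs of colour sum $r$ by (8). The final labelling is the one determined by these positions.

The labelling $\lambda$ at the start of round $r$ is independent of $(a_{rj})_j$. So (8) is an empirical version of

$$\Psi_{zx}(\alpha)=\mathbb E_{y\sim\nu}\big[c_{zxy}(\alpha,\lambda_{zy})+c_{xzy}(\alpha,\lambda_{xy})\big].$$

By Fact 3, relabelling increases $\Psi_{zx}$ by $O(\epsilon)$ in expectation. Relabelling this pair alone would change the error by $2\nu(z)\nu(x)$ times the change in $\Psi_{zx}$. These contributions sum to at most $O(\epsilon)$ in expectation.

They account exactly for each triple unless $\kappa_x=\kappa_y$. That event has probability $1/R$ and causes a discrepancy of at most $3$. This proves (9).

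**Sampling.** Apply (9) to $\nu=\mu_S$, choosing $A$ through random indices of $S$. Redraw those entries to obtain $S'$ independent of $A$. This changes $\mathrm{mis}_A$ by at most $3tR/k$.

By the finite case in Appendix C, with $\delta=\epsilon$, a sample size $k=\tilde O(\epsilon^{-5}\log^2|X|)=\tilde O(\epsilon^{-11})$ gives

$$\mathbb E\,\mathrm{mis}_{\rm met}(\mu_S)\ge\mathbb E\,\mathrm{mis}_A(\mu_{S'})-O(\epsilon)\ge\mathbb E\,\mathrm{mis}_A(\mu)-O(\epsilon)\ge\mathrm{mis}_{\rm met}(\mu)-O(\epsilon).$$

A fixed optimal metric shows that $\mathbb E\,\mathrm{mis}_{\rm met}(\mu_S)\le\mathrm{mis}_{\rm met}(\mu)$. McDiarmid's inequality, with differences $3/k$, gives concentration. Finally, estimating every value of $\pi$ within $S$ to accuracy $\epsilon$ takes $\mathrm{poly}(k/\epsilon)$ calls. Rescaling $\epsilon$ completes the proof. □

## E. Proof of Theorem 3

Let $H$ initially contain all pairs. For $\{z,x\}\in H$, let $Y(z,x)$ be the set of $y$ such that $\{z,y\}\in H$ and the oracle declares $y$ closer to $z$ than $x$. Repeatedly remove a pair for which both $Y(z,x)$ and $Y(x,z)$ have mass at most $\epsilon/4$, until no such pair remains.

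Order the pairs by time of removal, with the surviving pairs last, and take a metric with this order. Consider a wrongly predicted triple $(z,x,y)$ in which one of the two pairs was removed. If $\{z,x\}$ was removed first, then $y\in Y(z,x)$ at that time. The other case is symmetric, so these triples have total probability at most $\epsilon/2$.

Since the misfit exceeds $\epsilon$, both pairs survive with probability greater than $\epsilon/2$. In particular, two independent draws form a pair of the final $H$ with probability greater than $\epsilon/2$. The sample therefore contains a pair of $H$, except with probability $(1-\epsilon/2)^{\lfloor k/2\rfloor}$.

For each pair of $H$, one of its two sets $Y$ has mass greater than $\epsilon/4$. Except with probability $k^2(1-\epsilon/4)^{k-2}$, every sampled pair of $H$ thus has an adjacent sampled pair of $H$ that is declared shorter. Following these pairs produces a cycle. For the stated $k$, the two failure probabilities sum to at most $\delta$. □

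## F. Proof of Theorem 4

The construction stores $\Theta(d)$ bits in each of the $\Theta(d^2)$ degrees of freedom of a symmetric matrix. Its consistency check is the identity behind Blom's (1984) key distribution scheme.

**The oracle.** Let $h=\lfloor(d-1)/2\rfloor$. Choose a generic set $U$ of $h(h+1)/2$ vectors in $\mathbb R^h$. Any $h$ of them are linearly independent, and the matrices $uu^\top$ form a basis of the symmetric matrices. By the first property, there is $\zeta>0$ such that

$$\max_{u\in U}|\langle v,u\rangle|\ge1\quad\Longrightarrow\quad|\langle v,u'\rangle|<2\zeta\text{ for fewer than }h\text{ vectors }u'\in U.\tag{10}$$

The objects are the triples $(u,j,b)\in U\times\{1,\dots,h\}\times\{0,1\}$, numbered from $1$ to $n=h^2(h+1)$. Call $(u,j,0)$ and $(u,j,1)$ *twins*.

Choose a symmetric table $T:\mathcal N^2\to(1,2)$ with distinct values on distinct unordered pairs. We require that any two of its rows order at least a third of the pairs $(x,y)$ oppositely. Independent uniform entries have this property for large $n$, by McDiarmid's inequality and a union bound. The oracle prefers $x$ to $y$ at $z$ when $T(z,x)<T(z,y)$.

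**The geometry.** Write a point as $(a,v,e)\in\mathbb R\times\mathbb R^h\times\mathbb R^h$, ignoring one coordinate if $d$ is even. The point *bears the name* $(u,j,b)$ if all of the following hold, with strict inequalities:

- $a$ is within $1/2$ of the number of $(u,j,b)$;
- each $e_i$ is within $2^{-h-3}$ of $0$ or $1$, and $e_j$ is within $2^{-h-3}$ of $b$;
- $|\langle v,u\rangle-\sum_{i=1}^h2^ie_i|<1/4$.

Then $\langle v,u\rangle$ is within $1/2$ of an even integer whose coefficient of $2^j$ is $b$. Points bearing twin names therefore satisfy $|\langle v-v',u\rangle|\ge1$.

Two points are *compatible* if they bear names, with vectors $u$ and $u'$ respectively, and $|\langle v,u'\rangle-\langle v',u\rangle|<\zeta$. Their dissimilarity $D$ is the $T$-value of their names if they are compatible, and $2$ otherwise.

Let $\mathcal G$ be the interior of $\{D(p,p')<D(p,p'')\}$. The latter set is a union of faces of an arrangement of $O(h^4)$ hyperplanes, and hence so is its interior. Thus $\Delta=1$ and $s=O(d^4)$.

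**Samples embed well.** Discard each sampled object whose twin was also sampled. The expected discarded fraction is at most $k/n$. Choose bits $b(u,j)$ that agree with all remaining objects, and a symmetric matrix $A$ satisfying

$$u^\top Au=\sum_i2^ib(u,i)\qquad\text{for all }u\in U.$$

Place each remaining object $(u,j,b)$ at the point with $a$ equal to its number, $v=Au$ and $e=b(u,\cdot)$. Each point bears its own object's name, and all are compatible because $A$ is symmetric. These conditions are open, so all comparisons among the remaining objects are explained. Hence $\mathbb E\,\mathrm{mis}_{\mathcal G}(\mu_S)\le3k/n$.

**The database does not.** Suppose an embedding has error below $10^{-6}$, and let $\alpha$ be the fraction of ordered pairs placed incompatibly. A triple of distinct objects with both pairs incompatible has loss $1$. By Cauchy–Schwarz, $\alpha^2\le10^{-6}+3/n$.

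Call $(z,x,y)$ *faithful* if its objects are distinct, its loss is zero, and $z$ is compatible with both $x$ and $y$. For such a triple, the three names determine the oracle's answer. All but a fraction $10^{-6}+2\alpha+3/n$ of triples are faithful.

Call $z$ *good* if $(z,x,y)$ is faithful for at least $9/10$ of the pairs $(x,y)$. A good object is compatible with at least $9n/10$ objects. By Markov's inequality, at least $9n/10$ objects are good when $n$ is large.

Two good objects cannot bear the same name, since their rows of $T$ would then order at least $8/10$ of the pairs alike. The good objects thus bear at least $9n/10$ different names, and two of them, $z$ and $z'$, bear twin names. Let $v$ and $v'$ be their middle components.

At least $7n/10$ good objects are compatible with both $z$ and $z'$. The vector $u'$ in the name of any such object satisfies $|\langle v-v',u'\rangle|<2\zeta$. By (10), there are fewer than $h$ such vectors, and so fewer than $2h^2$ such names. This contradicts $n=h^2(h+1)$ for large $h$. □
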